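# Best-First Search with Bounded Penalties: Constant Delay, and a Doubly Exponential Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Program synthesisers often evaluate each candidate program and add a learned *penalty* to its cost. The penalty is then inherited by every program built from that candidate.

Eco Search achieves constant delay without penalties, and its authors sketch an extension to bounded ones. Their delay counts constructed programs, which under penalties are no longer constructed in best-first order. We ask how many programs must be evaluated for each program that is *output*.

We prove that for every grammar and all penalties in $\{0,\dots,\Pi\}$, best-first search is possible with worst-case delay $2^{2^{O(\Pi)}}$ between outputs, however many programs have been output. The proof rests on a counting inequality obtained by permuting sub-programs.

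The double exponential is necessary exactly when some non-terminal can derive two copies of itself. For a single non-terminal with entropy $\eta$ and maximal arity $m\ge2$, the optimal delay is $2^{2^{(\eta/(m-1)+o(1))\Pi}}$. The lower bound also holds for algorithms that look for a solution in any order.

## 1 Introduction

A cost function tells a synthesiser which programs to try first. One would like the effort to be proportional to the quality of this advice: a solution ranked $t$-th should be found in time $O(t)$.

For *pre-generation* cost functions, which add up costs of grammar rules, Matricon, Fijalkow and Lagarde [11] obtain constant delay with Eco Search. *Post-generation* cost functions, as in Bustle [12] and Bee Search [2], are more informative. Each program is run, a model looks at the result, and a penalty is added to the cost. Section 4.8 of [11] sketches how Eco Search can handle bounded penalties.

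In that sketch, a penalised program is set aside until its turn comes. The delay of [11] counts it as progress when it is constructed, and does not bound how many programs are set aside. So the following question remains: **how many evaluations does it take to reach the $t$ best programs?**

A linear bound is not obvious. Each penalty is bounded, but changing one leaf can change the penalties of all its ancestors. A large population of programs can therefore have very few cheaper neighbours.

Our contributions, for penalties bounded by $\Pi$, are as follows.

- For every grammar, we give an algorithm with worst-case delay $2^{2^{O(\Pi)}}$ between outputs (Theorem 1).
- Call a grammar *expansive* if some non-terminal derives two copies of itself, as with a rule $X\to\mathrm{concat}(X,X)$. Every expansive grammar requires $2^{2^{\Omega(\Pi)}}$ evaluations per output (Theorem 2). For all other grammars, $2^{O(\Pi)}$ suffices.
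- For expansive grammars, the optimal delay over the first $T$ outputs is $(\log T)^{\Theta(\Pi)}$, from $T=2^{\Pi^2}$ until $T$ is triply exponential in $\Pi$ (Theorems 1 and 2).
- For one non-terminal, we determine the constant in the top exponent (Theorem 3).

**Paper structure.** Section 2 fixes the model, and Section 3 recalls the earlier algorithms. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses related work, and Section 7 lists open problems.

## 2 Background

### 2.1 Grammars and patterns

We fix a grammar with non-terminals $\Gamma$, initial non-terminal $S$, and rules $X\to f(X_1,\dots,X_k)$ of positive integer cost. The maximal arity is $m$ and the maximal rule cost is $c_{\max}$. We assume that every non-terminal is reachable from $S$ and generates a program, and that $S$ generates infinitely many.

A *program* is a derivation tree. Its size $|p|$ is its number of nodes, and $\mathrm{cost}(p)$ is the sum of its rule costs.

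A *pattern* is a derivation tree in which some leaves are *holes* labelled by non-terminals. Holes have no cost and are not counted as nodes. We write $\tau[q_1,\dots,q_k]$ for the result of filling the holes of $\tau$ with programs. The grammar is *expansive* if, for some $X$, there is a pattern from $X$ with exactly two holes, both labelled $X$.

Logarithms are in base 2. The *entropy* of the grammar is the finite number
$$\eta=\limsup_{c\to\infty}\frac1c\log\#\{p\text{ from }S:\mathrm{cost}(p)\le c\}.$$

### 2.2 Post-generation cost functions

Let $\Pi\ge2$ be an integer. A *penalty function* $\pi$ is an arbitrary map from programs to $\{0,\dots,\Pi\}$. Following [2, 11], the *weight* of a program $p=f(p_1,\dots,p_k)$ built by rule $r$ is
$$w(p)=\mathrm{cost}(r)+\sum_i w(p_i)+\pi(p).$$
Its *base weight* is $w(p)-\pi(p)$. Note that $|p|\le\mathrm{cost}(p)\le w(p)\le(\Pi+c_{\max})|p|$.

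For every integer $c$, let
$$N(c)=\#\{p\text{ from }S:w(p)\le c\},\qquad F(c)=N(c)+1.$$
The *rank* of a program $p$ from $S$ is $N(w(p))$.

### 2.3 Delay

An algorithm knows the grammar and $\Pi$, and learns $\pi(p)$ only by *evaluating* $p$. It may evaluate any program at any time. It is *best-first* if, for every $\pi$, it outputs each program from $S$ exactly once, by non-decreasing weight.

Its *delay* is the time between two consecutive outputs, or before the first. We use the unit-cost RAM with shared sub-programs, and an evaluation takes one step. As in the constant-delay theorem of [11], observational equivalence is not used.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the grammar and on parameters declared fixed. They never depend on $\Pi$, on $\pi$ or on the number of outputs.

## 3 Predecessor Algorithms

Probe [3] and Bustle [12] store programs in a bank indexed by integer weights and fill it level by level. Bee Search [2] uses a priority queue of cost tuples and supports real penalties. The extension of Eco Search [11] uses bucket queues, with an extra queue for penalised programs. In each case a program is constructed when the search reaches its base weight.

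**An example by hand.** Take $S\to x\mid y\mid f(S,S)$ with unit costs. Give penalty 0 to the perfect binary trees with at most four leaves, and penalty 5 to all other programs.

| Weights of the arguments (either order) | none | 1, 1 | 1, 3 | 3, 3 | 1, 7 | 3, 7 | 1, 10 |
|---|---|---|---|---|---|---|---|
| Number of programs | 2 | 4 | 16 | 16 | 64 | 128 | 64 |
| Base weight | 1 | 3 | 5 | 7 | 9 | 11 | 12 |
| Weight | 1 | 3 | 10 | 7 | 14 | 16 | 17 |

Only 38 programs have weight below 14, while 294 have base weight below 14.

**Limitations.** To our knowledge, no earlier analysis bounds the ratio between these two counts. The usual pumping argument fails because $w$ is not monotone. In the example, replacing one argument of $f(f(x,x),f(x,x))$ by the cheaper program $x$ raises the weight from 7 to 10.

## 4 Constant Delay Between Outputs

The algorithm has two inherited ingredients: the level-by-level search of [3, 12], and an output buffer, a standard device in enumeration [4]. The new ingredient is Lemma 6, which shows that no penalty function can make $F$ grow by more than a constant factor in one step.

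### 4.1 The algorithm

Call a non-terminal *finite* if it generates finitely many programs. These programs have weight at most $\beta\Pi$, for a constant $\beta$. The search keeps lists $\mathrm{Bank}_X[c]$ and a first-in first-out buffer.

```
for c = 1, 2, 3, ...                                        (round c)
    for each rule r : X -> f(X_1, ..., X_k)
        for all positive c_1, ..., c_k with sum c - cost(r),
                        where c_i <= βΠ if X_i is finite
            for all (p_1, ..., p_k) in Bank_X1[c_1] × ... × Bank_Xk[c_k]
                p <- f(p_1, ..., p_k)
                evaluate p and append it to Bank_X[c + π(p)]
    copy Bank_S[c] to the buffer
```

By induction, after round $c$ every program of base weight at most $c$ has been evaluated exactly once, so all lists of index at most $c$ are complete. The buffer therefore receives the programs from $S$ in best-first order. The pace at which they are released is set in Section 4.4.

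**Lemma 1.** *The first $c$ rounds take time $\Pi^{O(1)}F(c+O(\Pi))$.*

*Proof.* Every evaluated program has weight at most $c+\Pi$. For each $X$, fix a pattern from $S$ with a single hole, labelled $X$. Filling it is injective and adds $O(\Pi)$ to the weight. So at most $|\Gamma|\,N(c+O(\Pi))$ programs are evaluated.

It remains to pay for the tuples $(c_1,\dots,c_k)$, some of which give no program. Let $\nu\ge1$ be the largest number of non-finite arguments in a rule. A round inspects $O(\Pi^mc^{\nu-1})$ tuples, so the first $c$ rounds inspect $O(\Pi^mc^\nu)$.

By pumping, each non-finite non-terminal has $n$ programs of size $O(n)$, for every $n\ge1$. Hence $S$ has $n^\nu$ programs of weight at most $\beta'\Pi n$, for a constant $\beta'$. Taking $n=\lceil c/(\beta'\Pi)\rceil$ gives $c^\nu\le(\beta'\Pi)^\nu N(c+\beta'\Pi)$. ∎

### 4.2 Cutting and rebuilding programs

We compare $F(c+d)$ with $F(c)$ by cutting off the top of a program and reassembling the remaining sub-programs under a smaller top. These sub-programs keep their weights, whatever $\pi$ is. Fix a real number $a>\eta$.

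**Lemma 2 (Counting patterns).** *There is a constant $A\ge1$ such that at most $A^{k+1}2^{aM}$ patterns from $S$ have $k$ holes and cost at most $M$.*

*Proof.* Choose $a'\in(\eta,a)$, and let $T_X=\sum_{p\text{ from }X}2^{-a'\mathrm{cost}(p)}$. This is positive, and it is finite because $X$ is reachable from $S$. Summing over the rules from $X$ gives $T_X=\sum_r2^{-a'\mathrm{cost}(r)}\prod_iT_{X_i}$. Therefore
$$y=\min_X\Big(T_X-\sum_r2^{-a\,\mathrm{cost}(r)}\prod_iT_{X_i}\Big)>0.$$
By induction on the height, the sum of $2^{-a\,\mathrm{cost}(\tau)}y^{\mathrm{holes}(\tau)}$ over the patterns $\tau$ from $X$ is at most $T_X$. The number in question is thus at most $T_S\,y^{-k}2^{aM}$. ∎

**Lemma 3 (Small tops).** *There are constants $\kappa,\kappa'>0$ such that, for every pattern $\tau$ from $S$ with $k$ holes, some pattern $\hat\tau$ from $S$ has the same sequence of hole labels and at most $\kappa k+\kappa'$ nodes. If $\Gamma=\{S\}$ and $m\ge2$, one can take $\kappa=1/(m-1)$.*

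*Proof.* Choose $\hat\tau$ with the fewest nodes. For $k=0$ it is a smallest program.

For $k\ge1$, at most $k-1$ nodes have holes under two different arguments. The other ancestors of holes form at most $2k-1$ chains. No non-terminal repeats on a chain, since the chain could otherwise be shortened. So there are $O(k)$ ancestors of holes. Each of their hole-free arguments is a smallest program from its non-terminal, which gives the bound.

If $\Gamma=\{S\}$, chain together $\lceil k/(m-1)\rceil$ rules of arity $m$. This creates at least $k$ holes. Fill the surplus, of at most $m$ holes, with terminal rules. ∎

Fix one $\hat\tau$ for each $\tau$, and put $h(k)=\lceil\kappa k+\kappa'\rceil(\Pi+c_{\max})$. Then
$$w(\tau[q_1,\dots,q_k])\ge\mathrm{cost}(\tau)+\sum_iw(q_i),\qquad w(\hat\tau[q_1,\dots,q_k])\le h(k)+\sum_iw(q_i).\tag{1}$$

The *small-first order* of a program lists its nodes in pre-order, visiting the children of each node by non-decreasing size and breaking ties by position.

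**Lemma 4 (Small-first order).** *Write $p=\tau[q_1,\dots,q_k]$, where the nodes of $\tau$ form a non-empty prefix of the small-first order of $p$. Then:*

1. *holes of equal depth are siblings;*
2. *if hole $i$ is deeper than hole $j$, then $|q_i|<|q_j|$;*
3. *$k\le m(\log|p|+1)$.*

*Proof.* Let $v$ be the last node of the prefix. Every hole is a child of $v$ or of an ancestor of $v$, which gives item 1.

Suppose hole $j$ is a child of a proper ancestor $u$ of $v$. Let $p'$ be the argument of $u$ that contains $v$. It is visited before $q_j$, so $|p'|\le|q_j|$. All deeper holes lie strictly inside $p'$, which gives item 2.

Moreover, $p'$ has less than half the size of the sub-program at $u$. So there are at most $\log|p|$ such ancestors $u$, which gives item 3. ∎

Rebuilding with $k$ holes may add $\Theta(\Pi k)$ to the weight, and $k$ is unbounded. The next lemma compensates for this. The sub-programs are sorted by size, so they can be permuted at almost no loss of information, and this gains a factor $k!$.

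**Lemma 5 (Permutation inequality).** *There is a constant $B\ge1$ such that for all integers $b<x$ there is $k\ge0$ with*
$$F(x)\le2^{a(x-b)}\,\frac{B^{k+1}}{k!}\,F(b+h(k)).$$

*Proof.* Let $M=x-b$, and consider the programs $p$ from $S$ with $w(p)\le x$. By Lemma 2, at most $A2^{aM}$ of them have $\mathrm{cost}(p)<M$.

To each other one, assign the pattern $\tau$ formed by the shortest prefix of its small-first order that has cost at least $M$. Then $\mathrm{cost}(\tau)\le M+c_{\max}$. Let $\mathcal P_\tau$ be the set of programs assigned to $\tau$.

Fix $\tau$ with $k$ holes. Consider the pairs $(p,\sigma)$, where $p=\tau[q_1,\dots,q_k]\in\mathcal P_\tau$ and $\sigma$ is a permutation of the holes that preserves their labels. If $k_X$ holes are labelled $X$, there are $\prod_Xk_X!\ge k!/|\Gamma|^k$ such permutations. Map each pair to
$$\hat\tau[q_{\sigma(1)},\dots,q_{\sigma(k)}].$$
By (1), $\sum_iw(q_i)\le x-M=b$, so the image has weight at most $b+h(k)$.

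An image determines the $k$ programs in the holes of $\hat\tau$. A preimage is specified by sending each of these back to a hole of $\tau$. By item 2 of Lemma 4, their sizes determine the depth to which each must be sent. By item 1, there are at most $m$ holes at each depth. So an image has at most $m^k$ preimages, and
$$|\mathcal P_\tau|\le\frac{(m|\Gamma|)^k}{k!}\,N(b+h(k)).$$

Now sum over the finitely many patterns $\tau$, using Lemma 2. For a large enough constant $B$,
$$F(x)\le1+A2^{aM}+\sum_kA^{k+1}2^{a(M+c_{\max})}\frac{(m|\Gamma|)^k}{k!}N(b+h(k))\le2^{aM}\sum_k2^{-k-1}\,\frac{B^{k+1}}{k!}F(b+h(k)).$$
The coefficients $2^{-k-1}$ sum to at most 1, so some $k$ satisfies the claim. ∎

### 4.3 Bounded growth

In Lemma 5 the point $b+h(k)$ may lie beyond $x$, so the inequality cannot be used as an induction step. We apply it at a maximum instead.

**Lemma 6 (Bounded growth).** *For all integers $c,d\ge0$,*
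$$F(c+d)\le2^{ad+O(\Pi K)}\,F(c),$$
*where $K$ may be taken to be any of the following:*

1. *$K=2^{a\kappa\Pi}$;*
2. *$K=\log(c+d+2)$;*
3. *$K=1$, if the grammar is not expansive.*

*Proof.* **Item 1.** Let $k_0$ be the largest $k$ such that $B^{k+1}2^{ah(k)}\ge k!$. For $k\ge\Pi$ we have $h(k)/k\le\kappa\Pi+O(1)$. Together with $k!\ge(k/e)^k$, this gives $k_0=O(2^{a\kappa\Pi})$.

Put $\varphi(x)=2^{-ax}F(x)$ and $b=c-h(k_0)$. Since $w\ge\mathrm{cost}$ and $a>\eta$, the positive function $\varphi$ tends to 0. It therefore attains a maximum on the integers $x\ge b$, say at $x^*$. We claim that
$$\varphi(x^*)\le Be^B\,2^{-ab}F(c).\tag{2}$$

This is clear if $x^*=b$. Otherwise Lemma 5 gives $k$ with
$$\varphi(x^*)\le2^{-ab}\,\frac{B^{k+1}}{k!}\,F(b+h(k))=\frac{B^{k+1}2^{ah(k)}}{k!}\;\varphi(b+h(k)).$$
By maximality of $\varphi(x^*)$, the last fraction is at least 1. Hence $k\le k_0$, and so $b+h(k)\le c$. Since $B^{k+1}/k!\le Be^B$, the first inequality yields (2).

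Finally,
$$F(c+d)\le2^{a(c+d)}\varphi(x^*)\le Be^B\,2^{ad+ah(k_0)}F(c),$$
and $h(k_0)=O(\Pi\,2^{a\kappa\Pi})$.

**Items 2 and 3.** Suppose that every program from $S$ of weight at most $c+d$ has a pre-order whose prefixes all leave at most $k_1$ holes. Cut these programs as in Lemma 5, using this order and $M=d+h(k_1)$.

On each set $\mathcal P_\tau$, replacing $\tau$ by $\hat\tau$ is injective. By (1), the result has weight at most $c$. So Lemma 2 gives
$$F(c+d)\le1+A2^{aM}+(k_1+1)A^{k_1+1}2^{a(M+c_{\max})}N(c)\le2^{ad+O(\Pi(k_1+1))}F(c).$$
Since $|p|\le w(p)$, item 2 follows from Lemma 4.

If the grammar is not expansive, each rule from $X$ has at most one argument from which $X$ is reachable. Visit that argument last. Consider a prefix ending at $v$, and a proper ancestor $u$ of $v$ that has a hole as a child. The argument of $u$ containing $v$ is not visited last, so the label of $u$ does not occur in it. Such ancestors therefore have distinct labels, and we can take $k_1=m(|\Gamma|+1)$. ∎

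### 4.4 Constant delay

**Theorem 1.** *For every grammar and every fixed $a>\eta$, there is a deterministic best-first algorithm whose delay before the $t$-th output is at most*
$$\min\Big(2^{O(\Pi\,2^{a\kappa\Pi})},\ \big(\Pi\log(t+1)\big)^{O(\Pi)}\Big).$$
*If the grammar is not expansive, the delay is $2^{O(\Pi)}$.*

*Proof.* Let $c$ be the weight of the $t$-th program, so that $F(c-1)\le t$. Apply Lemma 1, then Lemma 6 at $c-1$ with $d=O(\Pi)$. This shows that the program enters the buffer within $2^{O(\Pi K)}t$ steps.

Items 1 and 3 of Lemma 6 make the factor $2^{O(\Pi K)}$ equal to the first and last bounds of the theorem. For the second bound we may assume that the grammar is expansive. Then $S$ has $2^n$ programs of size $O(n)$, and hence of weight $O(\Pi n)$, for every $n\ge1$. So $c=O(\Pi\log(t+1))$, and item 2 gives $K=O(\log(\Pi\log(t+1)))$.

Thus the $t$-th program is in the buffer after $tW(t)$ steps, where $W$ is an explicit non-decreasing function of the stated form. Before releasing the $i$-th output, run the search for a further $2W(2i)$ steps. The indices $t/2\le i\le t$ alone provide $tW(t)$ steps, so the buffer is never empty when an output is due. ∎

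In particular, for a fixed grammar and a fixed $\Pi$, a solution of rank $t$ is found in time $O(t)$.

## 5 Lower Bounds

### 5.1 From jumps to evaluations

We also treat *search algorithms*, which need not respect any order. For them, an evaluation additionally reveals whether the program is a solution, and the task is to evaluate a solution. Algorithms of both kinds may be randomised but must always be correct.

**Lemma 7.** *Suppose that, under $\pi$, all programs from $S$ with weight in $(x,x+\Pi]$ have penalty $\Pi$. Let $t=F(x)$ and $E=(F(x+\Pi)-3t)/2$.*

- *Every best-first algorithm makes, on some penalty function, at least $E$ evaluations in expectation before its $t$-th output.*
- *Every search algorithm makes at least $E$ evaluations in expectation on some instance whose solution has rank at most $t$.*

*Proof.* Let $H$ be the set of these programs, so $|H|=F(x+\Pi)-t$. For $p\in H$, obtain $\pi_p$ from $\pi$ by setting the penalty of $p$ to 0, and declare $p$ the only solution.

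The new weight of $p$ is at most $x$. Programs that properly contain $p$ are heavier than $p$, and programs that do not contain it keep their weights. So $p$ has rank at most $t$.

Run the algorithm on $\pi$ with no solution, and list the programs it evaluates or outputs. With the same random bits, its run on $\pi_p$ is identical until $p$ appears in this list. By averaging, some $p\in H$ has expected position at least $|H|/2$. This proves the claim for search algorithms.

A best-first algorithm must give $p$ among its first $t$ outputs. So at most $t$ entries up to $p$ are outputs, and in expectation at least $|H|/2-t=E$ are evaluations. ∎

### 5.2 Combs and towers

The construction generalises the example of Section 3. Perfectly balanced programs are free of penalties. A program slightly lighter than a balanced one must be assembled from many balanced pieces, because a number just below a power of two has many binary digits equal to 1. Every node that joins these pieces is penalised.

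Let the grammar be expansive, so $m\ge2$. Fix the following:

- a pattern $D$ from some $X$, with two holes labelled $X$;
- a set $Q$ of at least two programs from $X$ of equal cost, for instance $D[D[p,p],p]$ and $D[p,D[p,p]]$;
- an element $s\in Q$, an integer $\ell\ge1$ and a real $\varepsilon\in(0,1)$.

Put
$$\gamma=\mathrm{cost}(s)+\mathrm{cost}(D),\qquad\alpha=\frac{\ell}{\ell+1}\cdot\frac{\log|Q|}{\gamma}.$$
The construction has two integer parameters, on which no constant will depend:
$$L\ge\Pi\qquad\text{and}\qquad1\le n\le2^{(1-\varepsilon)\alpha\Pi/(m-1)}.\tag{3}$$

**Combs.** The comb of length 1 is $s$. For $2\le i\le(\ell+1)L$, a comb of length $i$ is a program $D[p,q]$, where $p$ is a comb of length $i-1$, and where $q=s$ if $i\le L$ and $q\in Q$ otherwise. There are $|Q|^{\max(0,i-L)}$ combs of length $i$, each of cost $i\gamma-\mathrm{cost}(D)$.

**Towers.** A tower of height 0 is a comb of length $(\ell+1)L$. A tower of height $i+1$ is a program $D[p,q]$, where $p$ and $q$ are towers of height $i$. With $\Lambda=(\ell+1)L\gamma$, there are $2^{\alpha2^i\Lambda}$ towers of height $i$, each of cost $2^i\Lambda-\mathrm{cost}(D)$.

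**Penalties.** A program is *free* if it is a sub-program, possibly the whole, of a tower of height $n$. Free programs get penalty 0, and all others get penalty $\Pi$.

**Lemma 8.** *Every free program either has cost at most $\Lambda$, or has cost in $[2^i\Lambda-2\,\mathrm{cost}(D),\,2^i\Lambda]$ for some $0\le i\le n$. Moreover,*
$$\sum_{p\text{ free}}2^{-\alpha\,\mathrm{cost}(p)}=O(n).$$

*Proof.* Apart from $O(1)$ programs of cost at most $\gamma$, a free program is rooted in the top copy of $D$ of a comb or tower $D[p,q]$, and it contains an argument that is itself a comb or tower. Associate it with $D[p,q]$ if it contains both arguments, and with the argument it contains otherwise.

Each comb or tower is associated with $O(1)$ free programs, whose costs differ from its own by at most $\mathrm{cost}(D)$. This gives the first claim, and it reduces the second to combs and towers.

The towers of each height contribute $O(1)$ to the sum. The combs of length $i$ contribute a constant times $|Q|^{\max(0,i-L)}2^{-\alpha\gamma i}$. This quantity decreases geometrically until $i=L$. It then increases with ratio $|Q|^{1/(\ell+1)}$ and ends at the value 1. So all combs together contribute $O(1)$. ∎

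**Lemma 9 (The jump).** *Let $c=2^{n+1}\Lambda$. There is an integer constant $g$ such that, for all large enough $\Pi$ and all $L,n$ satisfying (3):*

1. *$F(x)=O(n)\,2^{\alpha x}$ for all $x\ge0$;*
2. *$F(c)\le2^{\alpha c-\Omega(\Pi n)}$;*
3. *$F(c+g\Pi)\ge2^{\alpha c}$.*

*Proof.* **Item 1.** Sub-programs of free programs are free. So a program with $j\ge1$ penalised nodes is a pattern with $j$ nodes whose holes are filled with free programs. This pattern has at most $(m-1)j+1$ holes.

Choose a constant $C\ge1$ such that there are at most $C^j$ patterns with $j$ nodes and the sum in Lemma 8 is at most $Cn$. Let $Z_j$ be the sum of $2^{-\alpha w(p)}$ over the programs from $S$ with $j$ penalised nodes. For all $j\ge0$,
$$Z_j\le C^j\,2^{-\alpha\Pi j}(Cn)^{(m-1)j+1}=Cn\,\theta^j,\qquad\text{where }\theta=C^mn^{m-1}2^{-\alpha\Pi}.$$
By (3), for large $\Pi$ we have $\theta\le2^{-\varepsilon\alpha\Pi/2}\le1/2$. Hence $N(x)\le2^{\alpha x}\sum_jZ_j\le2Cn\,2^{\alpha x}$.

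**Item 2.** Among the programs of weight at most $c$, those with $j\ge n/(2m)$ number at most $2^{\alpha c}\cdot2Cn\,\theta^{n/(2m)}$. We show that all the others have weight at most $c-n\Pi$. Note that $\Lambda\ge2\Pi$.

If $j=0$, the weight is at most $c-2^n\Lambda\le c-n\Pi$.

Let $1\le j<n/(2m)$. The program $p$ then has at most $mj<n/2$ free pieces. For each piece of cost greater than $\Lambda$, Lemma 8 provides an exponent $i$. Let $u$ be the sum of the corresponding numbers $2^i$. For large $\Pi$,
$$c\ge w(p)\ge u\Lambda-2mj\,\mathrm{cost}(D)+j\Pi>u\Lambda.$$
So $u<2^{n+1}$. Being a sum of fewer than $n/2$ powers of two, $u$ has fewer than $n/2$ binary digits equal to 1. Therefore $u\le2^{n+1}-2^{n/2+1}$. Using $2^{n/2+1}\ge3n/2$, we obtain
$$w(p)\le u\Lambda+\tfrac n2\Lambda+j(\Pi+c_{\max})\le c-n\Lambda+n\Pi\le c-n\Pi.$$

With item 1, this gives
$$F(c)\le O(n)\,2^{\alpha c}\big(\theta^{n/(2m)}+2^{-\alpha\Pi n}\big),$$
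which is at most $2^{\alpha c-\Omega(\Pi n)}$ for large $\Pi$.

**Item 3.** Place the $2^{\alpha c}$ towers of height $n+1$ in a fixed pattern from $S$ with one hole labelled $X$. Each result has cost $c+O(1)$ and only $O(1)$ penalised nodes. ∎

### 5.3 The double exponential is necessary

**Theorem 2.** *For every expansive grammar there is $\delta>0$ such that the following hold for all large enough $\Pi$.*

1. *For infinitely many $t$, every best-first algorithm makes, on some penalty function, at least $2^{2^{\delta\Pi}}\,t$ evaluations in expectation before its $t$-th output.*
2. *If $\Pi^2\le\log T\le2^{2^{\delta\Pi}}$, then the same holds for some $t\le T$ with $(\log T)^{\delta\Pi}\,t$ evaluations.*

*Both bounds also apply to search algorithms, on instances whose solution has rank at most $t$.*

*Proof.* By Lemma 9, one of the points $x=c+i\Pi$ with $0\le i<g$ satisfies $F(x+\Pi)\ge2^{\Omega(\Pi n)}F(x)$. No free program has weight above $c/2$, so Lemma 7 applies. With $t=F(x)$, it gives the lower bound
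$$2^{\Omega(\Pi n)}\,t.\tag{4}$$

For item 1, take the largest $n$ allowed by (3) and let $L\to\infty$. Then $t\to\infty$, because every program of size at most $c/(\Pi+c_{\max})$ has weight at most $c$.

For item 2, take $L=\Pi$ and $n=\lfloor\frac13\log\log T\rfloor$. This satisfies (3) when $\delta$ is small. By item 1 of Lemma 9, $\log t=O(2^n\Pi)=O((\log T)^{5/6})$, so $t\le T$. The factor in (4) is then $(\log T)^{\Omega(\Pi)}$. ∎

Since item 1 holds for arbitrarily large $t$, no preprocessing can avoid it. Since it holds for arbitrarily large $\Pi$, no expansive grammar admits constant delay between outputs under unbounded penalties.

### 5.4 The exact exponent for one non-terminal

Let $\Delta(\Pi)$ be the least worst-case number of evaluations before the first output or between two outputs, over all deterministic best-first algorithms.

**Theorem 3.** *If the grammar has one non-terminal and $m\ge2$, then*
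$$\log\log\Delta(\Pi)=\Big(\frac{\eta}{m-1}+o(1)\Big)\,\Pi\qquad\text{as }\Pi\to\infty.$$

*Proof.* For the upper bound, use Theorem 1 with $\kappa=1/(m-1)$ and $a$ arbitrarily close to $\eta$.

For the lower bound, note that the grammar is expansive, so $\eta>0$. Taking the largest allowed $n$ in (4) gives
$$\log\log\Delta(\Pi)\ge(1-\varepsilon)\,\frac{\alpha\Pi}{m-1}-O(1).$$
Let $Q$ be the set of all programs of one cost. By the definition of $\eta$, this cost can be chosen so that $\log|Q|/\gamma$ is arbitrarily close to $\eta$. Taking $\ell$ large and $\varepsilon$ small then brings $(1-\varepsilon)\alpha$ arbitrarily close to $\eta$. ∎

The grammar of Section 3 has $\eta=3/2$, so its optimal delay is $2^{2^{(3/2+o(1))\Pi}}$.

## 6 Related Works

**Best-first search for program synthesis.** Heap Search [6] has logarithmic delay for pre-generation costs. Bee Search [2] brought best-first order to post-generation costs. The closest work is Eco Search [11], from which we take the setting of bounded penalties. Its central lemma bounds the *distance* between consecutive costs, whereas Lemma 6 bounds the *ratio* between consecutive counts. Our lower bounds do not contradict the sketch in [11], whose delay counts constructed programs.

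**Ranked enumeration.** Efficient ranked enumeration is known for paths [5], transducers [8] and queries on trees [1]. These algorithms assume that weights are additive, or at least that improving a part cannot worsen the whole. Penalties violate this assumption.

**Counting and traversing trees.** Without penalties, the generating function of programs is algebraic and classical methods describe its growth [7]. We use the elementary part of this theory in Lemmas 2 and 9. Treating the smaller part first, to keep a stack short, goes back to Hoare [10]. The bounded number of holes for non-expansive grammars is the classical property of derivation-bounded languages [9]. We have not seen the permutation inequality, or its use at a maximum, in earlier work.

## 7 Conclusions

With bounded penalties, the $t$ best programs can always be found with $O(t)$ evaluations and output at a constant pace. On expansive grammars the best constant is doubly exponential in $\Pi$. The delay first grows like $(\log t)^{\Theta(\Pi)}$, for a triply exponential number of outputs.

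These are worst-case results for arbitrary penalty functions, and they are asymptotic in $\Pi$. We ran no experiments, and learned penalties may behave much better. Three questions remain open:

- What is the exact top exponent for grammars with several non-terminals?
- Which natural conditions on a learned model bring the delay down to $2^{O(\Pi)}$?
- For which languages does a version of Lemma 6 survive observational equivalence?
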